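# A Short Proof of the Sub-optimal Draws Bound for Median-based Bandits

Claude

*Autonomous unpublished manuscript*

The main theorem of *Median-based Bandits for Unbounded Rewards* ([MB], Theorem 4) states that the policy M-UCB makes O(log N) sub-optimal draws in expectation, with explicit constants. We prove it from one elementary lemma and the usual UCB counting argument, without invoking any outside result. The leading constant is unchanged, the additive constant is halved, and the hazard rate no longer has to be monotone.

The key observation is that the confidence width of M-UCB, after rescaling, has the form $y+y^2/2$. The inequality $1+y+y^2/2\le e^y$ then converts a binomial tail into the concentration bound that the policy needs.

Section A fixes the setting and Section B contains the whole proof. Section C, which is not needed for the main theorem, gives a short proof of the Bernstein inequality of [MB] as well.

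## A. Problem Setting

We first describe the reward distributions and then the policy.

### A.1. Lower Bound of Hazard Rate

For a distribution function $F$, write $\bar F=1-F$.

**Assumption 1** (Hazard rate bounded below)**.** *$F$ has a density $f$, and there is $L>0$ such that $f(x)\ge L\bar F(x)$ for almost every $x$ with $F(x)>0$.*

[MB] assumes in addition that the hazard rate $f/\bar F$ is non-decreasing. Under Assumption 1, the function $e^{Lx}\bar F(x)$ has derivative $e^{Lx}(L\bar F(x)-f(x))\le0$ almost everywhere on $\{F>0\}$. Hence

$$\bar F(x+u/L)\le e^{-u}\,\bar F(x)\qquad\text{whenever }F(x)>0\text{ and }u\ge0. \tag{1}$$

We use only (1) and the continuity of $F$. In particular, there is a unique median $m$, and $F(m)=1/2$.

An *empirical median* of $n$ samples is a statistic $\hat m$ such that at least $n/2$ samples are $\ge\hat m$ and at least $n/2$ are $\le\hat m$. For even $n$, either middle sample qualifies, as does their average.

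### A.2. The M-UCB Policy

There are $K>1$ arms. Successive draws of arm $j$ reveal the terms of an i.i.d. sequence whose distribution satisfies Assumption 1 with constant $L_j$. Let $m_j$ be its median, and let $\hat m_{j,s}$ be the empirical median of the first $s$ terms. Fix an arm $*$ with the largest median and set $\Delta_j=m_*-m_j$. Let $T_j(t)$ count the draws of arm $j$ in the first $t$ rounds, and let $\Psi_N=\sum_{i:\Delta_i>0}T_i(N)$.

**Definition 1** (M-UCB)**.** *Fix $\alpha>1$ and draw each arm once. In each round $t>K$, draw an arm $j$ maximising $\hat m_{j,s}+D_j(t,s)$, where $s=T_j(t-1)$ and*

$$D_j(t,s)=\sqrt{2v\varepsilon}+2\varepsilon\sqrt{v/s},\qquad v=\frac{4}{sL_j^2},\qquad \varepsilon=\alpha\log t. \tag{2}$$

We work from the supplementary material of [MB], which refers to the main text for the width. Formula (2) is the width used in the proof of its Lemma 2, namely the deviation in its Theorem 3 at $q=1/2$. As in that analysis, the constants $L_j$ are given to the policy and its second hyper-parameter is $\beta=1$.

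Substituting $v$ and $\varepsilon$ in (2) gives

$$L_jD_j(t,s)=y+\frac{y^2}{2},\qquad y=\sqrt{\frac{8\alpha\log t}{s}}. \tag{3}$$

## B. Proof

This section proves a concentration bound for the empirical median (Lemma 1) and deduces the bound on sub-optimal draws (Theorem 1).

### B.1. Proof of Lemma 1

**Lemma 1** (Concentration around the true median)**.** *Let $\hat m$ be an empirical median of $n\ge1$ i.i.d. samples from a distribution with median $m$ that satisfies Assumption 1. For $y>0$, put $d=(y+y^2/2)/L$. Then*

$$\mathbb P(\hat m\ge m+d)\le e^{-ny^2/4},\qquad \mathbb P(\hat m\le m-d)\le e^{-ny^2/4}. \tag{4}$$

*Proof.* Let $u=y+y^2/2$ and $p=e^{-u}/2$. By (1) at $x=m$, we have $\bar F(m+d)\le p$. We also have $F(m-d)\le p$. Indeed, either $F(m-d)=0$, or (1) at $x=m-d$ gives $F(m-d)\le1-e^u/2$, which is at most $p$ because $e^u+e^{-u}\ge2$.

Each event in (4) therefore forces at least $n/2$ samples into a half-line of probability $r\le p\le1/2$. The probability of this is

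$$\sum_{k\ge n/2}\binom nk r^k(1-r)^{n-k}\le2^n\big(r(1-r)\big)^{n/2}\le\big(4p(1-p)\big)^{n/2}. \tag{5}$$

It remains to observe that

$$4p(1-p)=e^{-u}(2-e^{-u})\le e^{-u}(1+u)\le e^{-u}e^{y}=e^{-y^2/2}. \tag{6}$$

The first inequality in (6) is $e^{-u}\ge1-u$, and the second is $1+y+y^2/2\le e^y$. □

### B.2. Proof of Theorem 1

With Lemma 1 in hand, we count draws as Auer et al. (2002) do for UCB1.

**Theorem 1** (Sub-optimal draws bound)**.** *Run M-UCB with $\alpha>1$ on $K>1$ arms satisfying Assumption 1. For every $N\ge1$ and every arm $i$ with $\Delta_i>0$,*

$$\mathbb E[T_i(N)]\le\frac{C_i\log N}{(\Delta_iL_i)^2}+\frac{\alpha}{\alpha-1},\qquad C_i=8\alpha\left[(2+\Delta_iL_i)+2\sqrt{1+\Delta_iL_i}\right]. \tag{7}$$

*In particular, the bound of [MB, Theorem 4] holds:*

$$\mathbb E[\Psi_N]\le\sum_{i:\Delta_i>0}\left(\frac{C_i\log N}{(\Delta_iL_i)^2}+\frac{2\alpha}{\alpha-1}\right). \tag{8}$$

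*Proof.* Since $C_i=8\alpha(\sqrt{1+\Delta_iL_i}+1)^2$, the leading term of (7) equals

$$\ell=\frac{8\alpha\log N}{\big(\sqrt{1+\Delta_iL_i}-1\big)^2}. \tag{9}$$

Call a round $t$ with $K<t\le N$ *good* if

$$\hat m_{*,s}>m_*-D_*(t,s)\quad\text{and}\quad\hat m_{i,s}<m_i+D_i(t,s)\qquad\text{for all }1\le s<t. \tag{10}$$

By (3) and Lemma 1, each of these inequalities fails with probability at most $e^{-sy^2/4}=t^{-2\alpha}$. So round $t$ fails to be good with probability at most $2t^{1-2\alpha}$.

Suppose arm $i$ is drawn in a good round $t$. Write $s=T_i(t-1)$ and $s_*=T_*(t-1)$. By (10) and the selection rule,

$$m_*<\hat m_{*,s_*}+D_*(t,s_*)\le\hat m_{i,s}+D_i(t,s)<m_i+2D_i(t,s). \tag{11}$$

By (3), this gives $1+\Delta_iL_i<(1+y)^2$ with $y=\sqrt{8\alpha\log t/s}$, and hence $s<\ell$.

Thus $T_i(t-1)\le\ell$ whenever arm $i$ is drawn in a good round, and the same holds at its initial draw. The counter increases with every draw, so there are at most $\ell+1$ such draws. Adding the rounds that are not good,

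$$\mathbb E[T_i(N)]\le\ell+1+\sum_{t\ge2}2t^{1-2\alpha}\le\ell+1+\int_1^\infty2x^{1-2\alpha}\,\mathrm dx=\ell+\frac{\alpha}{\alpha-1}. \tag{12}$$

This is (7), and summing over $i$ gives (8). □

**The additive constant.** In (8) the constant is counted once per sub-optimal arm, as in Lemma 4 and Corollary 2 of [MB]. It cannot be taken outside the sum. To see this, take $N=K$, one exponential arm of rate 1, and $K-1$ exponential arms of rate $M>1$. Then $\Psi_N=K-1$, while the logarithmic terms tend to zero as $M\to\infty$.

**Comparison with related work.** The proof in [MB] rests on the exponential Efron–Stein inequality of Boucheron & Thomas (2012, Theorem 2.9). That inequality comes from a modified logarithmic Sobolev inequality, a negative association property of spacings, and Herbst's argument. [MB] then bounds the spacings through Rényi's representation and applies the Cramér–Chernoff method. Lemma 1 replaces this entire chain.

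The chain yields an upper tail bound around the *expected* empirical median, for a fixed even sample size. The bandit argument needs both tails, around the *true* median, at a random sample size, and the supplement of [MB] does not supply these steps. Zhang & Ong (2021) extend the entropy method to the lower tail and recentre at the true quantile, at the price of a smoothness assumption and a distribution-dependent bias term. Lemma 1 treats both tails at once and has no bias term. Its failure probability at width (2) is $t^{-2\alpha}$ rather than $t^{-\alpha}$, which pays for the union bound over sample sizes for every $\alpha>1$.

Reducing a sample quantile to a binomial count is classical. It appears, for example, in Boucheron & Thomas (2012, Lemma 4.3) and Kolla et al. (2019). Inequality (5) is the bound of Chernoff (1952) at threshold $1/2$, familiar from median amplification (Jerrum et al., 1986). The choice of binomial bound matters here. The Hoeffding-type estimate $\exp(-2n(F(m+d)-1/2)^2)$ used by Kolla et al. is never below $e^{-n/2}$, so it cannot give (4) for large $y$. Our contribution is the observation that (1), (5) and (6) fit the M-UCB width for every sample size and confidence level.

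## C. Bernstein's Inequality for Quantiles

We now show that the inequality centred at the expectation, [MB, Theorem 3], can also be proved without the entropy method. We quote one classical fact.

**Theorem 2** (Rényi, 1953)**.** *The $k$-th largest of $n$ independent standard exponential variables is distributed as $Y=\sum_{j=k}^nE_j/j$, where the $E_j$ are independent standard exponential variables.*

**Theorem 3** (Bernstein's inequality for order statistics)**.** *Let $X_{(k)}$, $1\le k\le n$, be the $k$-th largest of $n$ i.i.d. samples under Assumption 1. Put $Z=X_{(k)}-\mathbb E[X_{(k)}]$, $w=L^{-2}\sum_{j=k}^nj^{-2}$ and $c=1/(kL)$. For $0\le\lambda<1/c$ and $\varepsilon>0$,*

$$\log\mathbb E[e^{\lambda Z}]\le\frac{\lambda^2w}{2(1-c\lambda)},\qquad\mathbb P\big(Z\ge\sqrt{2w\varepsilon}+c\varepsilon\big)\le e^{-\varepsilon}. \tag{13}$$

[MB] states (13) for $k=qn\le n/2$, with $v_n=1/(q^2nL^2)$ in place of $w$ and $2\sqrt{v_n/n}$ in place of $c$. That statement follows, since $w\le n/(kL)^2=v_n$ and $c=\sqrt{v_n/n}$.

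*Proof.* For $z>0$, let $R(z)=\inf\{x:\bar F(x)\le e^{-z}\}$. By continuity $\bar F(R(z))=e^{-z}$, so (1) gives

$$0\le R(z+u)-R(z)\le u/L\qquad(u\ge0). \tag{14}$$

The map $R$ is non-decreasing and sends a standard exponential variable to one with distribution $F$. By Theorem 2, $X_{(k)}$ is therefore distributed as $R(Y)$. Define

$$a(z)=R(z)-\mathbb E[R(Y)],\qquad b(z)=\frac{z-\mathbb E[Y]}{L}-a(z).$$

By (14), both functions are non-decreasing and Lipschitz. Since $\mathbb E[b(Y)]=0$, there is $z_0>0$ with $b(z_0)=0$. For all $z>0$,

$$e^{\lambda(a(z)+b(z))}\ge e^{\lambda a(z)}+\lambda b(z)e^{\lambda a(z)}\ge e^{\lambda a(z)}+\lambda b(z)e^{\lambda a(z_0)}. \tag{15}$$

The first step uses $e^x\ge1+x$. The second holds because $b(z)$ and $a(z)-a(z_0)$ never have opposite signs. Putting $z=Y$ and taking expectations gives $\mathbb E[e^{\lambda Z}]\le\mathbb E[e^{\lambda(Y-\mathbb E[Y])/L}]$.

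Let $\theta_j=\lambda/(jL)$, so that $\theta_j\le c\lambda<1$ for $j\ge k$. By independence of the $E_j$,

$$\log\mathbb E[e^{\lambda Z}]\le\sum_{j=k}^n\big(-\theta_j-\log(1-\theta_j)\big)\le\sum_{j=k}^n\frac{\theta_j^2}{2(1-\theta_j)}\le\frac{\lambda^2w}{2(1-c\lambda)}, \tag{16}$$

where the middle step compares power series term by term.

For the tail bound, put $\rho=\sqrt{2\varepsilon/w}$ and $\lambda=\rho/(1+c\rho)$. By Markov's inequality and (16), the probability in (13) is at most

$$\exp\left(\frac{\varepsilon}{1+c\rho}-\frac{2\varepsilon+c\rho\varepsilon}{1+c\rho}\right)=e^{-\varepsilon}.\qquad\square$$

**Comparison with related work.** The transform $R$ and the use of Theorem 2 follow Boucheron & Thomas (2012). Step (15) proves a special case of a known fact: the dispersive order implies the convex order of the centred variables (Shaked & Shanthikumar, 2007, Section 3.B). Since $w\le2/(kL^2)$, Theorem 3 also contains the right tail bound of Zhang & Ong (2021, Lemma 1).

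## References

[MB] *Median-based Bandits for Unbounded Rewards*, supplementary material.

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Boucheron, S. and Thomas, M. Concentration inequalities for order statistics. *Electronic Communications in Probability*, 17, 2012. Numbering follows arXiv:1207.7209.

Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

Jerrum, M. R., Valiant, L. G., and Vazirani, V. V. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

Kolla, R. K., Prashanth, L. A., Bhat, S. P., and Jagannathan, K. Concentration bounds for empirical conditional value-at-risk: The unbounded case. *Operations Research Letters*, 47, 2019. arXiv:1808.01739.

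Rényi, A. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4:191–231, 1953.

Shaked, M. and Shanthikumar, J. G. *Stochastic Orders*. Springer, 2007.

Zhang, M. and Ong, C. S. Quantile bandits for best arms identification. In *International Conference on Machine Learning*, 2021. arXiv:2010.11568.
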